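\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\begin{center}
{\sffamily\bfseries\LARGE
A short proof of the approximation bound\\[0.2em]
for training set monotonization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the problem of keeping the heaviest part of a training set
that agrees with monotonicity. Takhanov proved that it is NP-hard and,
for replies ordered with dimension 2, gave a polynomial algorithm with
a three-case error bound. We obtain all three cases from one
sum-of-squares identity. The proof needs one hypothesis fewer and
improves two of the cases. Representing the objects by intervals
removes the network flows and the separation oracle from the
construction of the algorithm. A short proof of NP-hardness is also
given.
\end{abstract}

\section{Introduction}
In supervised learning one often knows beforehand that a larger object
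should receive a larger or equal reply. The observed examples may
contradict this knowledge, and then we wish to discard as few of them
as possible. In weighted form this is the following problem of
Takhanov \cite{T}.

{\bf MaxCMS.} The input consists of a set $V$ of $n\ge1$ objects with a
partial order $\ge^1$, a finite set $Y$ of replies with a partial order
$\ge^2$, a mapping $o:V\to Y$, and positive integer weights $w_v$. Call
$B\subseteq V$ acceptable if $u\ge^1v$ implies $o(u)\ge^2o(v)$ for all
$u,v\in B$. Find an acceptable set of the largest weight
$w(B)=\sum_{v\in B}w_v$.

We denote this largest weight by $\mathrm{OPT}$ and put $W=w(V)$.

{\bf Definition 1.} $d$-MaxCMS is the case in which $\ge^2$ is given as
an intersection of $d$ total orders $\ge_1,\dots,\ge_d$.

The main result of \cite{T} is an approximate algorithm for 2-MaxCMS,
with its running time and error bound (Theorems 9 and 10 there). We
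prove it, for the same algorithm, as Theorems 5 and 6 below. The new
step is identity (2), which is the whole error analysis. Section 3
reproves NP-hardness and is independent of the later sections. A
journal version of \cite{T} is \cite{T2}. Our comparisons refer to the
text of \cite{T}, which contains the only earlier proof we have seen.

The error bound uses no outside results. For running times we use the
following general fact, at the place where \cite{T} cites the ellipsoid
method.

{\bf Fact} (Kozlov, Tarasov, Khachiyan \cite{KTK}). Let a nonempty
bounded polyhedron be given by an explicit list of rational linear
inequalities. An exact rational maximizer on it of a concave quadratic
(in particular, linear) function with rational coefficients can be
found in time polynomial in the binary length of the input.

\section{Acceptable sets and antichains}
We first recall the reformulation used in \cite{T}. For $s=1,\dots,d$
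put
\[
u\succ_s v\iff u\ge^1v\ \text{ and }\ o(u)<_s o(v).
\]
Each $\succ_s$ is transitive and irreflexive, so it is a strict partial
order.

{\bf Theorem 1.} A set is acceptable iff it is an antichain of every
$\succ_s$.

{\bf Proof.} The relation $o(u)\ge^2o(v)$ fails iff $o(u)<_so(v)$ for
some $s$. $\square$

\section{NP-hardness of MaxCMS}
The reduction in \cite{T} starts from 3-SAT and requires a case
analysis of a transitive closure. We start from the independent set
problem \cite{GJ} and use the familiar device of replacing a vertex by
a three-vertex path.

{\bf Theorem 2.} Deciding whether $\mathrm{OPT}$ exceeds a given number
is NP-complete, even for 2-MaxCMS with unit weights.

{\bf Proof.} Membership in NP is clear. Given a graph $H=(U,F)$, take a
chain of three objects $u'''>u''>u'$ for each $u\in U$, and add
$u'''>v'$ whenever $uv\in F$. The added relations lead from maximal to
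minimal objects, so the result is a partial order. Put
$o(u')=o(u''')=u$ and $o(u'')=*$. Let the replies $U\cup\{*\}$ be
pairwise incomparable. This order is the intersection of a total order
and its reverse.

The pairs that violate monotonicity are $\{u',u''\}$ and
$\{u'',u'''\}$ for $u\in U$, and $\{u''',v'\}$ for $uv\in F$. An
acceptable set therefore takes from each triple either at most one
object or exactly $u',u'''$, and the vertices $u$ of the second kind
are independent in $H$. Conversely, if $J$ is independent in $H$,
taking $u',u'''$ for $u\in J$ and $u''$ for $u\notin J$ gives an
acceptable set. Hence $\mathrm{OPT}-|U|$ is the independence number of
$H$. $\square$

\section{1-MaxCMS}
Let $\succ$ be a strict partial order on $V$.

{\bf Definition 2.} The polytope $\Pi(\succ)$ consists of the vectors
$x\in\mathbb R^V$ such that $x\ge0$ and $\sum_{v\in C}x_v\le1$ for
every chain $C$.

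This is the polyhedron called $\Pi(G)$ in \cite{T}. It lies in
$[0,1]^V$, and its boolean points are the indicators of antichains. The
results of this section are classical. The lemma is a form of Stanley's
correspondence between chain and order polytopes \cite{S}; see also
Yannakakis \cite{Y} for a description of polynomial size.

{\bf Lemma.} $x\in\Pi(\succ)$ iff there is $a\in\mathbb R^V$ such that
\begin{equation}
0\le a_v\le a_v+x_v\le1\quad(v\in V),\qquad
a_v+x_v\le a_u\quad(u\succ v).
\end{equation}

{\bf Proof.} Under (1), the intervals $I_v=[a_v,a_v+x_v)$ lie in
$[0,1)$, and comparable objects have disjoint intervals. So the lengths
along a chain sum to at most 1. Conversely, for $x\in\Pi(\succ)$ let
$a_v$ be the largest $x$-weight of a chain, possibly empty, lying
strictly below $v$. Adding $v$ to it gives a chain of weight $a_v+x_v$
which lies strictly below every $u\succ v$. This yields (1). $\square$

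{\bf Theorem 3.} Every linear function $\sum_vc_vx_v$ has a boolean
maximizer on $\Pi(\succ)$. For rational $c$ one can be found in
polynomial time. In particular, taking $c=w$ solves 1-MaxCMS.

{\bf Proof.} Maximize the function over the pairs $(x,a)$ satisfying
(1). For each $p\in[0,1)$ the set $A_p=\{v\mid p\in I_v\}$ is an
antichain, and
\[
\int_0^1\sum_{v\in A_p}c_v\,dp=\sum_{v\in V}c_vx_v.
\]
So the indicator of some $A_p$ is also a maximizer. For rational $c$ we
find $(x,a)$ by the Fact. Since $A_p$ changes only at endpoints of the
intervals, at most $2n+1$ sets have to be compared. $\square$

\section{2-MaxCMS}
Let $\succ_1,\succ_2$ be any two strict partial orders on $V$. In
agreement with Theorem 1, the acceptable sets are their common
antichains. Write $\Pi_s=\Pi(\succ_s)$, and define on
$\Pi_1\times\Pi_2$
\[
\psi(x,y)=\sum_{v\in V}w_vx_vy_v,\qquad
\varphi(x,y)=\frac12\sum_{v\in V}w_v\bigl(x_v+y_v-(x_v-y_v)^2\bigr).
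\]
The function $\varphi$ is concave. It is nonnegative because
$(x_v-y_v)^2\le|x_v-y_v|\le x_v+y_v$. For an accuracy
$\varepsilon\ge0$, Takhanov's algorithm is the following.

\begin{enumerate}
\item Choose $(x',y')\in\Pi_1\times\Pi_2$ with
$\varphi(x',y')\ge\max\varphi-\varepsilon$.
\item Take a boolean maximizer $x^*$ of $\psi(\cdot,y')$ on $\Pi_1$,
and then a boolean maximizer $y^*$ of $\psi(x^*,\cdot)$ on $\Pi_2$.
Return $S=\{v\mid x_v^*=y_v^*=1\}$.
\end{enumerate}

In \cite{T} one takes $\varepsilon=\frac1{16}$, and step 1 must also
ensure $|x'_v-y'_v|\le\frac12$ for all $v$. Our error bound holds with
or without this condition.

{\bf Theorem 4.} The set $S$ is acceptable,
$w(S)=\psi(x^*,y^*)\ge\psi(x',y')$, and
$\max\psi=\mathrm{OPT}\le\max\varphi$.

{\bf Proof.} By Theorem 3, step 2 can be applied to any pair in
$\Pi_1\times\Pi_2$. It does not decrease $\psi$, and it returns the
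intersection of a $\succ_1$-antichain and a $\succ_2$-antichain, which
is acceptable. This proves the first two claims and
$\max\psi\le\mathrm{OPT}$. Finally, the indicator $z$ of an optimal set
has $\psi(z,z)=\varphi(z,z)=\mathrm{OPT}$. $\square$

{\bf Theorem 5.} The algorithm can be run in polynomial time with
$\varepsilon=0$. In that case $|x'_v-y'_v|\le\frac12$ for all $v$.

{\bf Proof.} Write the system (1) once for $x$ and $\succ_1$, and once,
with new auxiliary variables, for $y$ and $\succ_2$. Step 1 now asks
for the maximum of a concave quadratic function subject to $O(n^2)$
linear inequalities in $4n$ bounded variables, so the Fact applies.
Step 2 is polynomial by Theorem 3. If $x'_v-y'_v>\frac12$, then
$x'_v>0$ and $\partial\varphi/\partial x_v=w_v(\frac12-x'_v+y'_v)<0$.
A small decrease of $x'_v$ would be feasible and would increase
$\varphi$, which is impossible. The case $y'_v-x'_v>\frac12$ is
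symmetric. $\square$

We come to the main theorem. Define $\alpha\ge0$ by
$\varphi(x',y')=\alpha W$.

{\bf Theorem 6.} For every $t\ge\frac14$,
\[
\mathrm{OPT}-w(S)\le(\alpha-2t\alpha+t^2)\,W+\varepsilon .
\]
In particular, the bounds of \cite[Theorem 10]{T} hold:
\[
\max\psi-\psi(x^*,y^*)\le\varepsilon+W\cdot
\begin{cases}
\frac14-(\alpha-\frac12)^2, & \alpha\ge\frac12,\\[2pt]
\frac14, & \frac38\le\alpha\le\frac12,\\[2pt]
\frac14-(\alpha-\frac38)^2, & \alpha\le\frac38.
\end{cases}
\]

{\bf Proof.} For all $x,y,t$ we have
\begin{equation}
\psi-2t\varphi+t^2W=\sum_{v\in V}w_v
\left[\Bigl(\frac{x_v+y_v}2-t\Bigr)^2
+\Bigl(t-\frac14\Bigr)(x_v-y_v)^2\right],
\end{equation}
since on both sides the coefficient of $w_v$ equals
$x_vy_v-t(x_v+y_v)+t(x_v-y_v)^2+t^2$. For $t\ge\frac14$ the right side
is nonnegative. So Theorem 4 gives
\begin{equation}
w(S)\ge\psi(x',y')\ge(2t\alpha-t^2)\,W,\qquad
\mathrm{OPT}\le\alpha W+\varepsilon .
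\end{equation}
Subtraction proves the first claim. The three cases follow by taking
$t=\alpha$, $t=\frac12$ and $t=\frac14$ respectively. In the last case
we use $0\le\alpha\le\frac38$ and
\[
\tfrac{\alpha}{2}+\tfrac1{16}
=\tfrac14-\bigl(\alpha-\tfrac38\bigr)^2
-\bigl(\tfrac38-\alpha\bigr)\bigl(\alpha+\tfrac18\bigr).\qquad\square
\]

\section{Conclusion}
Let us compare this argument with the original one. With
$m_v=(x_v+y_v)/2$,
\[
\varphi-\psi=\sum_{v\in V}w_v
\left[m_v(1-m_v)-\tfrac14(x_v-y_v)^2\right].
\]
The first estimate in the proof of \cite[Theorem 10]{T} amounts to
dropping the last term. The differences $x_v-y_v$ then have to be
controlled separately. This calls for the extra condition in step 1, a
Farkas argument to justify it, and separate minimizations for large and
small $\alpha$. Identity (2) keeps the term, and none of these steps is
needed.

The bound also improves. The choice $t=\max(\alpha,\frac14)$ gives an
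error of at most $\alpha(1-\alpha)W+\varepsilon$ for
$\alpha\ge\frac14$, and at most
$(\frac\alpha2+\frac1{16})W+\varepsilon$ for $\alpha\le\frac14$. This is
strictly smaller than the bound of \cite{T} for every $\alpha<\frac12$.

Finally, consider the weight of the discarded objects. Let
$\varepsilon=0$ and $\beta=\mathrm{OPT}/W\ge\frac14$. Then
$\alpha\ge\beta$, so (3) with $t=\beta$ gives $w(S)\ge\beta^2W$, that
is,
\[
W-w(S)\le(1+\beta)(W-\mathrm{OPT}).
\]
The approximation ratio $1+\beta$, obtained in \cite{T} for
$\beta\ge\frac12$, therefore holds whenever a quarter of the training
set, by weight, can be kept.

\end{document}
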